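# A Short Convergence Proof for Annealed Random Search and Multistart-Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimization of a continuous function on a compact subset of $\Re^d$ with dense interior is considered, by simulated annealing with independent uniform proposals. Piccioni proved that the current value converges in probability to the minimum for every deterministic schedule tending to zero. Here this theorem is obtained by averaging one elementary inequality and taking an upper limit. The same lines cover the version of the algorithm with local descents between the proposals.

**Key Words:** Simulated Annealing, Random Search, Multistart, Global Optimization.

## 1 Introduction

Simulated annealing, introduced by Kirkpatrick et al. [1], runs the algorithm of Metropolis et al. [2] at a temperature which tends to zero. On a finite graph the cooling must in general be slow, as quantified by Hajek [3]. Piccioni [4, Theorem 1] showed that on a compact subset of $\Re^d$, with independent uniform proposals, convergence in probability requires no restriction on the speed of cooling. Our purpose is to give a simpler proof of that theorem, under the same hypotheses.

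Related results are known in discrete time. Bélisle [5] proved convergence in probability at any speed of cooling for a class of state-dependent proposals; see also Romeijn and Smith [6]. Gerber and Bornn [7] obtained almost sure convergence under the stronger condition $\sum T_n\log n<\infty$ on the temperatures. The mean of the objective has been used as a Lyapunov function on the space of probability measures by Radwański [8] and Tarłowski [9], [10], the last paper including an application to annealing.

Our proof rests on the following observation. After a Metropolis step the value of the objective is at most the proposed value, and also at most the old value plus a random tolerance whose mean is the temperature. Averaging gives a closed inequality for a single sequence of real numbers, whose upper limit can only be the minimum.

The ingredients are not new. Writing the Metropolis test as a random threshold is standard, and it serves to bound the moves in the wrong direction in [7, Lemmas 4 and 5]. The idea of following the mean value is in [8]-[10], and closing a recursion by concavity is a common device of drift analysis. The contribution is their combination in (3)-(4) below, which we have not found elsewhere. No result of the papers cited is used in the proofs.

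## 2 Mean Value Analysis of the Annealed Random Search

Let $K$ be a compact subset of $\Re^d$ with dense interior, and let $m$ be the uniform probability measure on it. Let $V$ be a continuous function on $K$, normalized so that $\min V=0$. A schedule is a measurable function $T:[0,+\infty)\to[0,+\infty)$, not necessarily monotone.

The algorithm of [4] is built from three independent sequences:

- the clock $0=S_0<S_1<\cdots$, given by the arrival times of a Poisson process of rate 1;
- independent proposals $Y_0,Y_1,\dots$ with law $m$;
- independent variables $Z_1,Z_2,\dots$, uniform in $(0,1)$.

The process $(X_t^T)$ starts at $Y_0$ and is constant on each interval $[S_{n-1},S_n)$. At time $S_n$ it moves to $Y_n$ if

$$Z_n\le e^{-[V(Y_n)-V(X^T_{S_n-})]^+/T(S_n)},\tag{1}$$

and otherwise it stays where it is. The variable $\xi_n=-\log Z_n$ is positive with mean 1, and by taking logarithms (1) becomes

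$$V(Y_n)\le V(X^T_{S_n-})+T(S_n)\,\xi_n .\tag{2}$$

When $T(S_n)=0$ we take (2) as the rule, in agreement with the zero temperature rule of [4].

**THEOREM 1.** If $T(t)\to0$ as $t\to\infty$, then $V(X_t^T)\to 0$ in mean, and hence in probability.

*Proof.* Fix a realization of the clock with $S_n\to\infty$, which holds almost surely, and let $E_S$ denote expectation over the $Y$'s and $Z$'s alone. The numbers $\tau_n=T(S_n)$ tend to zero. Put $v_n=V(X^T_{S_n})$ and $u_n=E_Sv_n\in[0,\max V]$. Then

$$v_n\le\min\{V(Y_n),\;v_{n-1}+\tau_n\xi_n\}.\tag{3}$$

Indeed, by (2), acceptance gives $v_n=V(Y_n)\le v_{n-1}+\tau_n\xi_n$, and rejection gives $v_n=v_{n-1}\le v_{n-1}+\tau_n\xi_n<V(Y_n)$.

Now $Y_n$ is independent of $(v_{n-1},\xi_n)$, and the mean of a minimum is at most the minimum of the means. Averaging (3) first with $Y_n=y$ fixed, and then over $y$, we get

$$u_n\le\int_K\min\{V(y),\;u_{n-1}+\tau_n\}\,m(dy).\tag{4}$$

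The right side is a nondecreasing 1-Lipschitz function of $u_{n-1}+\tau_n$, so $u=\limsup u_n$ satisfies

$$u\le\int_K\min\{V(y),\,u\}\,m(dy).$$

The integrand is at most $u$, so this forces $V\ge u$ almost everywhere. Since $V$ is continuous and $K$ has dense interior, $V\ge u$ everywhere. Hence $u=0$.

Finally $E_SV(X_t^T)=u_n$ for $S_n\le t<S_{n+1}$, so $E_SV(X^T_t)\to0$. Averaging over the clock gives $EV(X_t^T)\to0$ by bounded convergence. □

It is remarked in [4] that convergence in probability persists for $K=\Re^d$, with $m$ a probability measure equivalent to the Lebesgue measure. In that case $V$ may be unbounded. However, (3) remains true when $v_n$, $v_{n-1}$ and $V(Y_n)$ are each replaced by their minimum with 1. The rest of the proof then gives $E\min\{V(X_t^T),1\}\to0$, so this case is covered too.

## 3 Comparison with the Level Set Arguments

The proof in [4] fixes a level $\delta>0$ and studies $P(V(X_t^T)>\delta)$. It identifies the generator of the process and the associated martingales, and it estimates the flow of probability across the level in both directions. The downward rate is $p=m(V\le\delta)$, and the upward rate is at most $g(T(t))$, where

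$$g(\tau)=\int_{\{V>\delta\}}e^{-[V(y)-\delta]/\tau}\,m(dy).$$

It then shows that $g(\tau)\to0$ as $\tau\to0$, and concludes by a Gronwall argument.

The generator can be avoided by looking at a long final block of steps, which is the method of [5] as we recall it. Even when specialized to the present algorithm, this needs an estimate for entering $\{V\le\delta\}$ during the block, another for leaving it, and a proof that the second vanishes with the temperature. For each $\delta$, limits are then taken first in time and next in the length of the block. The route of [10] passes through a general convergence theorem for dynamical systems on probability measures. Both of these works allow more general proposals than ours.

The proof of Section 2 involves no level, block or other auxiliary parameter. The entrance and exit estimates are replaced by the single inequality (3). No acceptance probability is ever estimated, since all that is used about the test (2) is that $\xi_n$ is positive, has mean 1 and is drawn independently.

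## 4 Addition of Local Searches

Let $\phi:[0,+\infty)\times K\to K$ be a measurable map such that $\phi(0;x)=x$ and

$$V(\phi(t;x))\le V(x),\qquad t\ge0,\ x\in K.\tag{5}$$

In [4] the function $V$ is here $C^2$, and $\phi$ is the flow of $-\nabla V$ stopped on leaving $K$. The multistart-annealing process starts at $\bar X_0^T=Y_0$ and follows

$$\bar X_t^T=\phi(t-S_{n-1};\bar X^T_{S_{n-1}}),\qquad S_{n-1}\le t<S_n .$$

At time $S_n$ the test (2) is applied to the point reached, $\bar X^T_{S_n-}=\phi(S_n-S_{n-1};\bar X^T_{S_{n-1}})$. The process moves to $Y_n$ on acceptance and remains at that point otherwise. Its convergence is deduced in [4] from a separate pathwise comparison with $(X_t^T)$. That step is not needed here.

**THEOREM 2.** If (5) holds and $T(t)\to0$ as $t\to\infty$, then $V(\bar X_t^T)\to0$ in mean, and hence in probability.

*Proof.* Fix the clock as before, and put $v_n=V(\bar X^T_{S_n})$ and $u_n=E_Sv_n$. The same two cases give (3) with $V(\bar X^T_{S_n-})$ in place of $v_{n-1}$. By (5) this quantity is at most $v_{n-1}$, so (3) holds as written. Since $Y_n$ is still independent of $(v_{n-1},\xi_n)$, we obtain (4), and therefore $u_n\to0$. By (5) again, $E_SV(\bar X_t^T)\le u_n$ for $S_n\le t<S_{n+1}$, and bounded convergence completes the proof. □
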